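# The limits of sources-based overfitting bounds for linear classifiers in fixed dimension

Claude

*Autonomous unpublished manuscript*

The splitting and connectivity bound (Vorontsov and Ivahnenko, 2011) can be written as

$$Q_\varepsilon(\mu,\mathbb X)=\mathsf P[\delta(\mu X,X)\geqslant\varepsilon]\leqslant\sum_{a\in A}\mathsf P\big[X_a\subseteq X,\ X_a'\subseteq\bar X,\ \delta(a,X)\geqslant\varepsilon\big].\tag{1}$$

Here a set $\mathbb X$ of $L$ labelled objects is split uniformly at random into a training set $X$ and a test set $\bar X$. Throughout the paper $L$ is even and $|X|=L/2$. A classifier $a$ is identified with its binary error vector $(I(a,x))_{x\in\mathbb X}$. It makes $n(a,X)$ errors on $X$ and $m(a)$ errors on $\mathbb X$, so its test and training error rates differ by

$$\delta(a,X)=\tfrac4L\big(\tfrac12m(a)-n(a,X)\big).$$

The set $A=\{a_1,\dots,a_D\}$ is numbered so that $m$ is nondecreasing. Pessimistic ERM $\mu$ returns the minimizer of $n(\cdot,X)$ with the largest index.

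We write $b\leqslant a$ if every error of $b$ is an error of $a$. Minimal classifiers in this order are called *sources*. The set $X_a$ consists of the objects $x$ such that adding the single error $x$ to $a$ gives another member of $A$. The set $X'_a$ consists of the errors of $a$ avoided by some $b\leqslant a$.

## 1 Bounds with $K$ comparisons

Bound (1) compares a classifier only with classifiers above or below it. The sources-based bound of [SB, Theorem 2] allows a comparison with one source that may be incomparable with it. We ask how much can be gained from further comparisons.

We determine the worst-case answer for linear classifiers in fixed dimension $d$ and deviations $\varepsilon=O(\sqrt{\ln L/L})$. With $o(\ln L)$ comparisons per classifier, the exponent of the Vapnik–Chervonenkis factor $L^{d-1}$ does not improve. A large multiple of $\ln L$ well-chosen sources brings it arbitrarily close to $\lfloor(d-1)/2\rfloor$. No choice of $L^{o(1)}$ comparisons lowers it further.

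Say that $a_i$ *beats* $a_j$ on $X$ if $n(a_i,X)<n(a_j,X)$, or if these numbers are equal and $i>j$. Then $\mu X=a$ exactly when $a$ beats every other classifier. This is the product formula of [SB, Lemma 1]. Keeping only some of its multipliers means choosing sets $J(a)\subseteq A\setminus\{a\}$, independent of $X$, and using

$$Q_\varepsilon(\mu,\mathbb X)\leqslant\sum_{a\in A}\mathsf P\big[a\text{ beats every }b\in J(a),\ \delta(a,X)\geqslant\varepsilon\big].\tag{2}$$

Let $B^K_\varepsilon(\mathbb X)$ be the least value of the right side when each $J(a)$ contains at most $K$ classifiers incomparable with $a$. Comparable classifiers are free, competitors need not be sources, and all probabilities are exact. Thus the right side of (1) is at least $B_\varepsilon^0$, and the sources-based bound is at least $B^1_\varepsilon$.

From now on $\mathbb X\subset\mathbb R^d$ is in general position: any $d$ objects are linearly independent. The set $A$ consists of the classifiers $\operatorname{sign}\langle w,x\rangle$ with $w$ orthogonal to no object. Put

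$$h=\lfloor (d-1)/2\rfloor .$$

**Theorem 1** *Fix $d\geqslant2$ and $\Lambda>0$, and let $L\to\infty$. Uniformly for $0\leqslant\varepsilon\leqslant\Lambda\sqrt{\ln L/L}$,*

$$\max_{\mathbb X}B^K_\varepsilon(\mathbb X)=L^{\theta+o(1)}e^{-\varepsilon^2L/2},\qquad
\theta=\begin{cases}d-1,&\text{if }K=o(\ln L),\\ h,&\text{if }K/\ln L\to\infty\text{ and }K=L^{o(1)}.\end{cases}\tag{3}$$

*The maximum is over all labelled sets of $L$ objects in general position, with any admissible numbering of $A$. In the second case the upper bound is attained by comparisons with sources only.*

In this range the true probability of overfitting is at most $L^{o(1)}e^{-\varepsilon^2L/2}$, see (8). Hence both (1) and the sources-based bound can overestimate it by a factor $L^{d-1-o(1)}$. For $d\geqslant3$, a polynomial overestimate remains after any $L^{o(1)}$ comparisons.

Theorem 1 also gives the worst-case value of the inverted bound, which serves as the feature selection penalty in [SB]:

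$$\max_{\mathbb X}\ \inf\{\varepsilon\geqslant0: B^K_\varepsilon(\mathbb X)\leqslant\tfrac12\}=\sqrt{(2\theta+o(1))\ln L/L}.$$

Ishkina and Vorontsov (2021) studied the overestimation of combinatorial bounds for one-dimensional thresholds by computing exact values. We know of no earlier result on the best possible choice of multipliers. Our lower bounds concern the form (2). They do not apply to methods that treat a whole cluster of classifiers as one event, such as chaining or cover-based bounds (Frey and Tolstikhin, 2014). For $K=c\ln L$ and for $K=L^c$ the results below give estimates, but not the exact exponent in general.

## 2 Samples with large overestimation

To bound (2) from below we need many classifiers that often beat any $K$ prescribed competitors. This is easier to check under the measure $\mathsf P_0$ that puts each object into $X$ independently with probability $1/2$.

Say that an event *favours* $a$ if it is preserved by two operations: removing from $X$ an object on which $a$ errs, and adding to $X$ an object on which $a$ is correct. The event that $a$ beats every member of $J(a)$ favours $a$.

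**Lemma 2** *If $\mathcal E$ favours $a$ and $\mathsf P_0(\mathcal E)\geqslant\pi>0$, then for all $\varepsilon$*

$$\mathsf P[\mathcal E,\ \delta(a,X)\geqslant\varepsilon]\geqslant\frac\pi2\,\mathsf P\Big[\delta(a,X)\geqslant\max\Big\{\varepsilon,\sqrt{8\ln(4/\pi)/L}\Big\}\Big].$$

Both of our samples consist of the points $x_i=(1,i,\dots,i^{d-1})$, $i=1,\dots,L$, which are in general position. The answer sequences of linear classifiers on these points are exactly the sign sequences with at most $d-1$ sign changes.

**Alternating sample.** The sample $\mathbb X_1$ has labels $y_i=(-1)^i$.

**Block sample.** Let $\lambda=\lceil\ln L\rceil$ and $t=\lambda^4$. The sample $\mathbb X_2$ is divided into consecutive blocks $Y_0^-,Y_1^+,Y_1^-,\dots,Y_M^+,Y_M^-$, labelled according to their superscripts. Positive blocks have $t$ objects and negative blocks have $t+4\lambda^3$. We take $M$ as large as possible and append the remaining objects to $Y_M^-$.

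**Theorem 3** *Fix $d\geqslant2$ and $\Lambda>0$. As $L\to\infty$, uniformly for $0\leqslant\varepsilon\leqslant\Lambda\sqrt{\ln L/L}$ and for $K$ in the stated ranges,*

$$B^K_\varepsilon(\mathbb X_1)\geqslant 2^{-10K}L^{d-1-o(1)}e^{-\varepsilon^2L/2},\qquad 0\leqslant K\leqslant d\ln L,\tag{4}$$

$$B^K_\varepsilon(\mathbb X_2)\geqslant (K+1)^{-5h}L^{h-o(1)}e^{-\varepsilon^2L/2},\qquad 0\leqslant K\leqslant L.\tag{5}$$

The proofs are in Section 4.2.

## 3 Choosing the sources

We now show that the block sample is essentially the worst one once logarithmically many sources are allowed. Given a set of sources $S(a)$ for each $a$, define the set of *survivors*

$$Z(X)=\{a\in A:\ n(a,X)\leqslant n(s,X)\text{ for all }s\in S(a)\}.$$

**Theorem 4** *For all $d\geqslant2$ and $\beta,\gamma>0$ there is a constant $C$ with the following property. For every even $L$ and every labelled set of $L$ objects in general position in $\mathbb R^d$, one can choose sets $S(a)$ of at most $C\ln L$ sources so that*

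$$\mathsf P\big[|Z(X)|>CL^{h+\gamma}\big]\leqslant 8L^{-\beta}.$$

Nothing is assumed about the labels. The constant $C$ is large, and we make no claim about the cost of evaluating the resulting bound.

**Partitions.** Let $\rho_Y(a,b)$ be the number of objects of $Y$ on which $a$ and $b$ disagree, and let $\rho=\rho_{\mathbb X}$. The first ingredient is a version of the shallow cutting lemma (Matoušek, 1992). It follows from the sampling method of Clarkson and Shor (1989).

**Lemma 5** *For all $d\geqslant2$ and $\gamma>0$ there is an integer $r\geqslant4$ with the following property. If $Y\subseteq\mathbb X$ and $N=|Y|\geqslant d$, then $A$ can be split into at most $r^d$ parts so that:*

1. *the members of each part all agree on $Y$ outside a set of at most $N/r$ objects;*
2. *for each $a\in A$, the ball $\{b:\rho_Y(a,b)\leqslant2N/r\}$ meets at most $r^{h+\gamma}$ parts.*

**Near-minimizers.** The second ingredient says that classifiers with nearly minimal training error are usually close to each other. Caponnetto and Rakhlin (2006) proved this for i.i.d. samples from a fixed distribution, and we borrow their idea of comparing the minima over two balls. We need a version that is uniform over samples and holds after part of $X$ has been fixed.

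**Lemma 6** *For all $d\geqslant2$, $r\geqslant4$ and $\alpha>0$ there are $\eta>0$ and $N_0$ with the following property. Let $Y'\subseteq Y\subseteq\mathbb X$, where $N=|Y|\geqslant N_0$ and $|Y'|\leqslant N/r$. Let the members of $A'\subseteq A$ agree outside $Y$. Under $\mathsf P_0$, conditionally on any value of $X\cap Y'$, the set*

$$\Big\{a\in A':\ n(a,X)\leqslant\min_{b\in A'}n(b,X)+\eta\sqrt N\Big\}$$

*has $\rho$-diameter at most $2N/r$ with probability at least $1-\alpha$.*

**Construction.** The parameters are $r$, a threshold $N_0\geqslant\max(d,r)$ and a small $\kappa>0$. They are fixed in Section 4.4. Put $L_i=\lfloor L/r^i\rfloor$, and let $T$ be the least $i$ with $L_i<N_0$. Then $r^T\leqslant L$.

We build a tree of depth $T$. A node $v$ of depth $i$ carries a set $Y_v$ of $L_i$ objects and a set $A_v$ of classifiers that agree outside $Y_v$.

1. The root carries $\mathbb X$ and $A$.
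2. At a node $v$ of depth $i<T$, apply Lemma 5 to $Y_v$. The nonempty intersections of $A_v$ with the parts are the sets $A_w$ of the children $w$. Obtain $Y_w$ by enlarging the exceptional set of the part to $L_{i+1}$ objects within $Y_v$.
3. At the same node, scan $A_v$ in order of nondecreasing $m$. Put a classifier into a set $C_v$ if its distance from every earlier member of $C_v$ exceeds $\kappa L_i$.
4. For each non-leaf node $v$ with $a\in A_v$ and each $c\in C_v$, put one source $s\leqslant c$ into $S(a)$.

Each scale costs a constant number of sources. At most nodes along a path, these sources confine the survivors to one small ball, so only $r^{h+\gamma}$ children can contain survivors. The proof has to show that exceptional nodes are rare along all paths at once.

## 4 Appendix

### 4.1 Standard estimates.

The measure $\mathsf P$ is $\mathsf P_0$ conditioned on $|X|=L/2$, so $\mathsf P(\mathcal E)\leqslant2L\,\mathsf P_0(\mathcal E)$ for every event. Put $\sigma_x=1$ for $x\in X$ and $\sigma_x=-1$ otherwise. Then

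$$n(a,X)=\tfrac12m(a)+\tfrac12\sum_x\sigma_xI(a,x).$$

Linear classifiers produce at most $2N^{d-1}$ error vectors on $N\geqslant1$ objects (Cover, 1965). For $0<\kappa\leqslant1$, a family of them that pairwise disagree on more than $\kappa N$ of these objects has at most $c_d\kappa^{-d}$ members (Haussler, 1995).

We use the inequalities of Hoeffding, Bernstein, Harris and Pinsker, and Dudley's entropy integral, as given by Boucheron, Lugosi and Massart (2013). Their Theorem 6.10 shows that a convex function $f$ with Euclidean Lipschitz constant $\Gamma$ satisfies

$$\mathsf P_0[f(\sigma)>\mathsf E_0f(\sigma)+u]\leqslant e^{-u^2/(8\Gamma^2)},\qquad u>0.\tag{6}$$

Let $0\leqslant z=O(\sqrt{\ln L})$. If $m=m(a)=(\frac12+o(1))L$, then

$$\mathsf P[\delta(a,X)\geqslant z/\sqrt L]\geqslant L^{-o(1)}e^{-z^2/2}.\tag{7}$$

Indeed, let $u=O(\sqrt{L\ln L})$ be such that $m/2-u$ is an integer. Stirling's formula gives

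$$\mathsf P[n(a,X)=m/2-u]=\Theta(L^{-1/2})\exp\Big(-\frac{2u^2}{m}-\frac{2u^2}{L-m}\Big),$$

and we sum over $z\sqrt L/4\leqslant u\leqslant(z+1)\sqrt L/4$.

In the other direction, Serfling's inequality (1974) gives $\mathsf P[\delta(a,X)\geqslant z/\sqrt L]\leqslant\exp\big(-\frac{z^2L}{2(L+2)}\big)$ for every $a$. A routine covering argument then gives

$$\mathsf P\Big[\max_{a\in A}\delta(a,X)\geqslant z/\sqrt L\Big]\leqslant L^{o(1)}e^{-z^2/2}.\tag{8}$$

To see this, cover $A$ by $O(\ln^{2d}L)$ balls of radius $L/\ln^2L$. If $a$ lies in the ball with centre $c$, Hoeffding's inequality under $\mathsf P_0$ yields

$$\mathsf P[\delta(a,X)-\delta(c,X)>1/\sqrt L]\leqslant2Le^{-(\ln L)^2/8}.$$

This is negligible even after summing over $a$. It remains to apply Serfling's inequality to the centres, with $\max(z-1,0)$ in place of $z$.

### 4.2 Proof of the lower bounds.

**Proof of Lemma 2.** Let $m=m(a)$. Let $F(i,j)$ be the $\mathsf P_0$-probability of $\mathcal E$ given that $X$ contains $i$ errors of $a$ and $j$ other objects. Deleting a uniform element from a uniform subset leaves a uniform subset. Since $\mathcal E$ favours $a$, it follows that $F$ is nonincreasing in $i$ and nondecreasing in $j$.

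Put $\Delta=\sqrt{(L/2)\ln(4/\pi)}$. By Hoeffding's inequality, each of the events $i<m/2-\Delta$ and $j>(L-m)/2+\Delta$ has $\mathsf P_0$-probability at most $\pi/4$. Hence $F(i_0,j_0)\geqslant\pi/2$ for some $i_0\geqslant m/2-\Delta$ and $j_0\leqslant(L-m)/2+\Delta$.

If $|X|=L/2$ and $\delta(a,X)\geqslant4\Delta/L$, then $i\leqslant m/2-\Delta\leqslant i_0$ and $j=L/2-i\geqslant j_0$. So $F(i,j)\geqslant\pi/2$. The lemma follows by conditioning on $i$, which determines $\delta(a,X)$. ■

Combining Lemma 2 with (7) gives the form we use. Suppose that $m(a)=(\frac12+o(1))L$ and that $a$ beats all of $J(a)$ with $\mathsf P_0$-probability at least $\pi$, where $\ln(1/\pi)=O(\ln L)$. Then the term of $a$ in (2) is at least

$$\tfrac\pi2\,L^{-o(1)}\exp\big(-\varepsilon^2L/2-4\ln(4/\pi)\big)=\pi^5L^{-o(1)}e^{-\varepsilon^2L/2}.\tag{9}$$

**Proof of Theorem 3.** Fix any admissible sets $J(a)$. A *run* of a classifier is a maximal interval of objects on which its answer is constant. We use the following observation twice.

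(∗) If $a$ has at least $d-1$ runs and $b\in A$ agrees with $a$ at both ends of each of them, then $b=a$.

Indeed, $b$ has at least $d-2$ sign changes between these runs. A disagreement inside a run would add two more.

*Alternating sample.* Each run of a classifier $a$ contributes at most $1$ to the even number $\sum_iy_ia(x_i)=L-2m(a)$. This number is therefore at most $2\lfloor d/2\rfloor$.

Consider the classifiers that are correct on $x_1$ and have exactly $d$ runs, the first $d-1$ of which have odd lengths at most $L/d$. There are $\Omega(L^{d-1})$ of them. Each of their runs begins with a correct answer, so the sum above is at least $d-1$, and by parity it equals $2\lfloor d/2\rfloor$. Thus they all have the least possible number of errors, $L/2-\lfloor d/2\rfloor$.

Fix such an $a$. Any $b\ne a$ comparable with $a$ lies above it. By (∗), $b$ errs at some end of a run of $a$ where $a$ is correct. So $a$ beats all comparable classifiers whenever $X$ contains all such ends. This event has $\mathsf P_0$-probability at least $4^{-d}$.

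Now let $b$ be incomparable with $a$. Suppose that only $a$ errs on $p$ objects and only $b$ errs on $q$ objects. Then $q\geqslant p\geqslant1$. Under $\mathsf P_0$ the variable $n(b,X)-n(a,X)+p$ is binomial with parameters $p+q$ and $1/2$. It strictly exceeds $(p+q)/2\geqslant p$ with probability at least $1/4$, and then $a$ beats $b$.

All these events favour $a$, so they become increasing after the coordinates at the errors of $a$ are reversed. By Harris's inequality, $a$ beats all of $J(a)$ with $\mathsf P_0$-probability at least $\pi=4^{-d-K}$. Summing (9) over our classifiers gives (4).

*Block sample.* Note that $Mt=(\frac12+o(1))L$. Put $p_i=|X\cap Y_i^+|$, and call $X$ *regular* if $p_i<|X\cap Y_j^-|$ for all $i,j$. The set $X$ is regular if every block count is at distance less than $\lambda^3$ from its mean. All blocks have size $O(\lambda^4)$, so Hoeffding's inequality shows that $X$ is regular with $\mathsf P_0$-probability $1-e^{-\Omega(\lambda^2)}$. The set $X=\mathbb X$ is also regular.

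For a run $R$ on which $b$ answers $+1$, define its gain $G(R)=\sum_{x_i\in R\cap X}y_i$. Let $G(b)$ be the sum of these gains, so that $n(b,X)=\sum_ip_i-G(b)$.

Call a positive run *useful* if it meets a positive block and contains neither $x_1$ nor $x_L$. Each useful run takes two sign changes, so there are at most $h$ of them. For each useful run take the index of the first positive block it meets, and let $U(b)$ be the set of these indices. This set does not depend on $X$.

Let $X$ be regular, and consider a positive run $R$.

- If $R$ is useful with first positive block $Y_i^+$, every later positive block it meets is preceded by a whole negative block inside $R$. Hence $G(R)\leqslant|X\cap R\cap Y_i^+|$.
- If $R$ contains $x_1$, every positive block it meets is preceded by a whole negative block inside $R$. Hence $G(R)\leqslant0$. The case $x_L\in R$ is symmetric.
- If $R$ meets no positive block, then $G(R)\leqslant0$.

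Each of these inequalities is strict if $R\cap X$ contains a negative object. Since runs are disjoint,

$$G(b)\leqslant\sum_{i\in U(b)}p_i.\tag{10}$$

Equality requires that $b$ be correct on all negative objects of $X$, and on $X\cap Y_i^+$ for all $i\in U(b)$.

For each $h$-element set $U\subseteq\{1,\dots,M\}$, let $a_U$ answer $+1$ exactly on $\bigcup_{i\in U}Y_i^+$. There are $\binom Mh=L^{h-o(1)}$ such classifiers. Each has $G(a_U)=\sum_{i\in U}p_i$ and $m(a_U)=(M-h)t$. By (10) with $X=\mathbb X$, no classifier has fewer errors.

A classifier $b$ comparable with $a_U$ therefore lies above it and errs on all positive blocks outside $U$. This gives $U(b)\subseteq U$. Consequently the set

$$V=\bigcup_{b\in J(a_U)}U(b)\setminus U$$

has at most $hK$ elements.

Let $q=1/(2hK+2)$, and let $s$ be the least integer with $\mathsf P_0[p_1\geqslant s]\leqslant q$. For large $L$ we have $2^{-t}\leqslant q$, so $1\leqslant s\leqslant t$. Since $\binom t{s-1}\leqslant t\binom ts$, minimality gives $\mathsf P_0[p_1\geqslant s]\geqslant q/(t+1)$. Consider the following conditions:

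1. $X$ contains both ends of each of the $2h+1$ runs of $a_U$, and $p_i\geqslant s$ for all $i\in U$;
2. $p_j<s$ for all $j\in V$;
3. $X$ is regular.

Together they imply $G(b)<G(a_U)$ for every $b\in J(a_U)$. If $U(b)\neq U$, this follows from (10) and $|U(b)|\leqslant|U|$. If $U(b)=U$, equality in (10) would make $b$ agree with $a_U$ at all ends of its runs. Since $2h+1\geqslant d-1$, observation (∗) would then give $b=a_U$.

By Harris's inequality, condition 1 has probability at least $2^{-4h-2}(q/(t+1))^h$. Condition 2 is independent of it and has probability at least $1-hKq\geqslant1/2$. For $K\leqslant L$, the classifier $a_U$ therefore beats all of $J(a_U)$ with $\mathsf P_0$-probability at least

$$2^{-4h-3}\Big(\frac q{t+1}\Big)^h-e^{-\Omega(\lambda^2)}\geqslant(K+1)^{-h}L^{-o(1)}.$$

Summing (9) over $U$ gives (5). ■

### 4.3 Partitions and near-minimizers.

**Proof of Lemma 5.** Implied constants depend only on $d$. For vectors $w_1,\dots,w_d$, let $W(w_1,\dots,w_d)$ be the set of $x\in Y$ such that $\langle w_i,x\rangle>0>\langle w_j,x\rangle$ for some $i,j$. These sets are given by a fixed Boolean formula in $2d$ halfspaces, so their VC dimension is $O(1)$.

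We use the relative approximation theorem (Li, Long and Srinivasan, 2001; Har-Peled and Sharir, 2011, Theorem 2.11). It provides a sample of $O(r\ln r)$ objects of $Y$ in which the frequency of every such $W$ differs from $|W|/N$ by at most $\frac12\max(|W|/N,1/r)$. Remove repetitions and add up to $d$ objects. We obtain $R\subseteq Y$ with $d\leqslant|R|=O(r\ln r)$ and

$$W\cap R=\varnothing\ \Rightarrow\ |W|\leqslant N/r,\qquad |W|\leqslant2N/r\ \Rightarrow\ |W\cap R|=O(\ln r).\tag{11}$$

The hyperplanes $\{w:\langle w,x\rangle=0\}$, $x\in R$, cut $\mathbb R^d$ into pointed cones, called cells. By general position, each extreme ray lies on exactly $d-1$ hyperplanes and in $2^{d-1}$ cells. Subdivide each cell barycentrically. A cell with $f$ extreme rays yields $(d-1)!\,f$ simplicial cones, so there are $O((r\ln r)^{d-1})$ cones in total. Choose a weight vector $w_a$ for each $a\in A$, and assign $a$ to one closed cone containing $w_a$. This defines the parts.

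The generators $w_1,\dots,w_d$ of a cone lie in one closed cell, so $W(w_1,\dots,w_d)$ misses $R$. By (11) it has at most $N/r$ objects. All classifiers assigned to the cone agree on the rest of $Y$. This proves property 1.

Suppose now that $\rho_Y(a,b)\leqslant2N/r$. The disagreement set is $W(w_a,w_b,\dots,w_b)$, so by (11) the classifiers disagree on at most $j=O(\ln r)$ objects of $R$. The points $x/\langle w_a,x\rangle$, $x\in R$, are in general position in an affine space of dimension $d-1$. Each extreme ray of the cell of $w_b$ defines an oriented hyperplane through $d-1$ of these points, with at most $j$ points on its negative side.

By the bound of Clarkson and Shor (1989), the number of such hyperplanes is

$$O\big(|R|^{h}(j+1)^{d-1-h}\big)=O(r^h\ln^{d-1}r).$$

So the cells met by the ball contain $O(r^h\ln^{d-1}r)$ simplicial cones altogether. For large $r$ this is at most $r^{h+\gamma}$, and the total number of cones is at most $r^d$. ■

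**Proof of Lemma 6.** All probabilities are conditional on $X\cap Y'$. Put $g=\eta\sqrt N$ and $u=N/(8r)$. By Haussler's bound, $A'$ is covered by at most $M_0=c_d(8r)^d$ balls in $A'$ of radius $u$.

Suppose that two near-minimizers are at distance more than $2N/r=16u$. They lie in balls $\mathcal B,\mathcal B'$ whose centres $c,c'$ are at distance more than $14u$. Since $|Y'|\leqslant8u$, the set $U$ of objects in $Y\setminus Y'$ on which $c$ and $c'$ disagree has $|U|>6u$. Moreover $|\psi(X)|\leqslant g$, where

$$\psi(X)=\min_{a\in\mathcal B}n(a,X)-\min_{b\in\mathcal B'}n(b,X).$$

We bound the probability that $|\psi(X)|\leqslant g$ for a fixed pair of balls with $|U|>6u$.

Put $e_x=I(c,x)-I(c',x)\in\{-1,1\}$ for $x\in U$. Put $\tau=6r\eta/\sqrt N$, which is at most $1/2$ for large $N$. Take independent variables $\xi_x$ uniform on $[0,1]$. An object $x\in U$ belongs to $X$ if $\xi_x\leqslant1/2$, and to a second set $X'$ if $\xi_x\leqslant1/2+\tau e_x$. Outside $U$ the sets $X$ and $X'$ coincide.

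Each changed coordinate contributes at most $4\tau^2$ to the Kullback–Leibler divergence of $X'$ from $X$. By Pinsker's inequality, their laws are within total variation distance $\tau\sqrt{2N}\leqslant9r\eta$.

For $a\in\mathcal B$ and $b\in\mathcal B'$, passing from $X$ to $X'$ changes $n(a,\cdot)-n(b,\cdot)$ by

$$\sum_{x\in U}\zeta_xe_x\big(I(a,x)-I(b,x)\big),$$

where the $\zeta_x$ are independent Bernoulli variables with mean $\tau$. This sum has mean at least $\tau(|U|-2u)\geqslant4\tau u=3g$, and variance at most $\tau N=6rg$. By Bernstein's inequality it exceeds $2g$ except with probability $e^{-g/(13r)}$.

There are at most $4N^{2d-2}$ pairs $(a,b)$. Suppose that all their sums exceed $2g$. Take $a$ optimal in $\mathcal B$ for $X'$, and $b$ optimal in $\mathcal B'$ for $X$. Then

$$\psi(X')\geqslant n(a,X')-n(b,X')>n(a,X)-n(b,X)+2g\geqslant\psi(X)+2g.$$

In this case $\psi(X)\geqslant-g$ implies $\psi(X')>g$. Therefore

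$$\mathsf P_0[|\psi(X)|\leqslant g]=\mathsf P_0[\psi(X)\geqslant-g]-\mathsf P_0[\psi(X)>g]\leqslant9r\eta+4N^{2d-2}e^{-\eta\sqrt N/(13r)}.$$

Sum over at most $M_0^2$ pairs of balls. The total is at most $\alpha$ if $\eta=\alpha/(18rM_0^2)$ and $N_0$ is large enough. ■

### 4.4 Proof of the upper bounds.

**Proof of Theorem 4.** We obtain the exponent $h+(2d+1)\gamma$, which suffices because $\gamma$ is arbitrary.

*Parameters.* Take $r$ from Lemma 5, and put $\alpha=r^{-(\beta+d+1)/\gamma}$. Take $\eta$ and $N_0\geqslant\max(d,r)$ from Lemma 6. For a non-leaf node $v$ of depth $i$, define

$$\omega_v=\max\Big\{\tfrac12\sum_x\sigma_x\big(I(c,x)-I(b,x)\big):\ b,c\in A_v,\ \rho(b,c)\leqslant\kappa L_i\Big\}.$$

After division by $\sqrt{L_i}$, the difference vectors in this maximum have Euclidean norm at most $\sqrt\kappa$. By Haussler's bound, their covering number at radius $u\leqslant1$ is $(2/u)^{O_d(1)}$. Dudley's inequality gives

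$$\mathsf E_0\,\omega_v\leqslant O_d\big(\sqrt{L_i}\big)\int_0^{\sqrt\kappa}\sqrt{\ln(2/u)}\,du.$$

We can therefore choose $\kappa\in(0,1)$, depending only on $d,\beta,\gamma$, so that

$$\mathsf E_0\,\omega_v\leqslant\tfrac12\eta\sqrt{L_i},\qquad e^{-\eta^2/(32\kappa)}\leqslant\alpha.\tag{12}$$

Haussler's bound also gives $|C_v|\leqslant c_d\kappa^{-d}$. Hence $|S(a)|\leqslant c_d\kappa^{-d}\log_rL$.

*Good nodes.* Let $a\in A_v$ be a survivor, and let $b\in A_v$. By step 3 of the construction, some $c\in C_v$ has $\rho(b,c)\leqslant\kappa L_i$ and $m(c)\leqslant m(b)$. The set $S(a)$ contains a source $s\leqslant c$, so

$$n(a,X)\leqslant n(s,X)\leqslant n(c,X)\leqslant n(b,X)+\omega_v.\tag{13}$$

Call $v$ *rough* if $\omega_v>\eta\sqrt{L_i}$. Call it *split* if the diameter bound of Lemma 6 fails for $A'=A_v$ and $Y=Y_v$. Call it *good* if it is neither. By (13), the survivors in a good node are pairwise within distance $2L_i/r$. By Lemma 5 they occupy at most $r^{h+\gamma}$ children.

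*Exceptional nodes on a path.* Fix a path $v_0,\dots,v_T$ from the root to a leaf. Fix a set $H\subseteq\{0,\dots,T-1\}$ of size $j=\lceil\gamma\log_rL\rceil$.

Whether $v_i$ is split depends only on $X\cap Y_{v_i}$. Given $X\cap Y_{v_{i+1}}$, this event has probability at most $\alpha$ by Lemma 6. The sets $Y_{v_i}$ are nested, so this conditioning determines which deeper nodes of the path are split. Revealing $X$ from the deepest set outwards gives

$$\mathsf P_0[v_i\text{ is split for all }i\in H]\leqslant\alpha^j.$$

For rough nodes, consider $f(\sigma)=\sum_{i\in H}\omega_{v_i}/\sqrt{L_i}$. It is a maximum of linear forms $\langle\sigma,\sum_{i\in H}u_i\rangle$. Here $u_i$ has at most $\kappa L_i$ nonzero entries, each equal to $\pm1/(2\sqrt{L_i})$. Since $r\geqslant4$, for $i\leqslant i'$ we have

$$|\langle u_i,u_{i'}\rangle|\leqslant\frac\kappa4\sqrt{L_{i'}/L_i}\leqslant\frac\kappa4\,2^{-(i'-i)}.$$

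Thus $\|\sum_{i\in H}u_i\|^2\leqslant\kappa j$, and $f$ is convex with Lipschitz constant at most $\sqrt{\kappa j}$. By (12), $\mathsf E_0f\leqslant j\eta/2$. Inequality (6) now gives

$$\mathsf P_0[v_i\text{ is rough for all }i\in H]\leqslant\mathsf P_0[f>j\eta]\leqslant e^{-j\eta^2/(32\kappa)}\leqslant\alpha^j.$$

There are at most $|A|\leqslant2L^{d-1}$ paths and at most $2^T\leqslant L$ sets $H$. Also $\alpha^j\leqslant L^{-\beta-d-1}$. So the $\mathsf P$-probability that some path has at least $j$ rough nodes or at least $j$ split nodes is at most

$$2L\cdot2L^{d-1}\cdot L\cdot2\alpha^j\leqslant8L^{-\beta}.$$

*Counting survivors.* Outside this event, every path has at most $2\gamma\log_rL$ non-leaf nodes that are not good. Consider the subtree of nodes containing survivors. Along any path, the product of the numbers of children in this subtree is at most

$$r^{(h+\gamma)T}\cdot r^{2d\gamma\log_rL}\leqslant L^{h+(2d+1)\gamma}.$$

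A descent that picks a uniformly random child at each step reaches each leaf with probability at least the reciprocal of this number. Hence the subtree has at most $L^{h+(2d+1)\gamma}$ leaves. The classifiers in a leaf agree outside a set of fewer than $N_0$ objects, so each leaf holds at most $2N_0^{d-1}$ of them. ■

**Proof of Theorem 1.** The lower bounds are (4) and (5). For every $K$, Serfling's inequality and $|A|\leqslant2L^{d-1}$ give

$$B^K_\varepsilon(\mathbb X)\leqslant\sum_{a\in A}\mathsf P[\delta(a,X)\geqslant\varepsilon]\leqslant L^{d-1+o(1)}e^{-\varepsilon^2L/2}.$$

This settles the first case.

In the second case, fix $\gamma>0$ and apply Theorem 4 with $\beta=d+\Lambda^2/2$. For large $L$ we have $K\geqslant C\ln L$, so the sets $J(a)=S(a)\setminus\{a\}$ are admissible. A classifier that beats all of $J(a)$ is a survivor. Hence, by (8),

$$B^K_\varepsilon(\mathbb X)\leqslant CL^{h+\gamma}\,\mathsf P\Big[\max_a\delta(a,X)\geqslant\varepsilon\Big]+16L^{d-1-\beta}\leqslant L^{h+\gamma+o(1)}e^{-\varepsilon^2L/2}.$$

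The estimate is uniform in $\mathbb X$ and $\varepsilon$, and $\gamma$ is arbitrary. ■

## References

[SB] Untitled manuscript with sections "Sources-based bound", "Overfitting bounds estimation with random walks" and "Compositions of linear classifiers".

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *Journal of Machine Learning Research*, 7:2565–2583, 2006.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

A. I. Frey and I. O. Tolstikhin. Cover-based combinatorial bounds on probability of overfitting. *Doklady Mathematics*, 89:185–187, 2014.

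S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete & Computational Geometry*, 45:462–496, 2011. arXiv:0909.0717.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

Sh. Kh. Ishkina and K. V. Vorontsov. A study of the overestimation of overfitting bounds for threshold decision rules (in Russian). *Avtomatika i Telemekhanika*, no. 5, 2021.

Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62:516–527, 2001.

J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 2:169–186, 1992.

R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Annals of Statistics*, 2:39–48, 1974.

K. Vorontsov and A. Ivahnenko. Tight combinatorial generalization bounds for threshold conjunction rules. *4th Conf. on Pattern Recognition and Machine Intelligence*, 66–73, 2011.
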